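# EXACT RECURRENT ALGORITHMS FOR DETECTION AND FILTERING OF A CLASS OF NON-GAUSSIAN ERGODIC DIFFUSION SIGNALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A class of ergodic nondegenerate diffusions, observed linearly in independent white Gaussian noise, is constructed. For them the likelihood ratio and the whole conditional density of the state are computed exactly by a recursion of fixed finite dimension. The recursion consists of a stable linear filter, a squarer with an integrator, and a linear equation whose matrix is affine in the filter output. Exactness holds in the steady state and for a finite-dimensional family of initial laws. The drift is specified through a principal eigenfunction, not in closed form.

Examples with additive noise are analysed on the plane and on the cylinder. Their signals are non-Gaussian and their estimation algebras are infinite-dimensional. Filters of every dimension from two upward occur on the plane. The likelihood ratio of the cylinder example cannot be formed by a stable linear filter followed by a finite recursion of Wonham type, when the linear filters start from rest.

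## INTRODUCTION.

Optimal detection of a stochastic signal in white noise reduces to causal filtering [1], and few signal models allow a finite recursion. The basic ones are the Gauss–Markov and finite-state models [2,3] and the models of Beneš and Daum [4,5]; see [6] for a recent survey. The non-Gaussian members of the Beneš class are not ergodic.

The search for further models has followed the estimation algebra programme of Brockett, Clark and Mitter [7,8]. It has produced nonexistence theorems [9–11], and classifications and examples of finite-dimensional algebras [12–15]. Other constructions compute separate moments over a Gaussian observed signal [16], let the drift depend on the observations [17], or use mixtures whose number of terms grows with time [18]. We know of no earlier ergodic nondegenerate diffusion, observed in independent white Gaussian noise, that has both a non-Gaussian signal and an exact finite-dimensional filter.

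Such diffusions are constructed here. The starting point is the second detector of Yuryev [19], which squares and integrates the output $U$ of a linear recurrent filter. The exponential of $\frac12\int|U|^2dt$ is the Laplace transform of white noise, and this noise can be regarded as driving the signal in reversed time. We weight its law by a polynomial in the solution of a linear stochastic equation. The Laplace transform remains finitely computable, and an eigenfunction transformation turns the weighted law into an ergodic diffusion.

Section 1.1 carries out this synthesis for every stable linear filter. The result covers the steady state and a finite-dimensional family of initial laws, not arbitrary initial laws. Section 1.2 analyses examples with two state variables. In the simplest one, with constants $a>1$ and $\beta>0$, the conditional density on $\mathbb R^2$ is proportional to $\varphi(q,\theta)e^{Uq}\cosh(\theta+c)$, where $\varphi$ is a fixed function and

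$$dU=-aU\,dt+dz,\qquad \dot c=U-\beta\sinh 2c .$$

Section 2 shows that the class goes beyond combinations of stable linear filters with finite-state filters.

Several tools are borrowed. The use of a positive eigenfunction is Beneš's [4]. Time reversal is used for computable filters in [18]. The operators on homogeneous functions come from the theory of moment Lyapunov exponents [20], and their finite-dimensional invariant spaces are instances of quasi-exact solvability [21,22].

# 1. TWO-ALTERNATIVE DETECTION.

## 1.1. CONTINUOUS TIME. ALGORITHM SYNTHESIS.

### 1.1.1. Problem statement.

The scalar observation $z$ obeys one of two hypotheses:

$$\eta_0:\ dz_t=d\nu_t;\qquad \eta_1:\ dz_t=s_t\,dt+d\nu_t,\quad s_t=g\cdot q_t. \tag{1.1.1}$$

Here $\nu$ is a standard Wiener process and $g\in\mathbb R^n$. The state $X_t=(q_t,\theta_t)$ is a time-homogeneous diffusion on a manifold $E=\mathbb R^n\times\Theta$, independent of $\nu$. Put

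$$J_T(f)=\mathbf E\Big[f(X_T)\exp\Big(\int_0^Ts\,dz-\frac12\int_0^Ts^2dt\Big)\Big], \tag{1.1.2}$$

where only $X$ is averaged. By the Kallianpur–Striebel formula [23], $J_T(1)$ is the likelihood ratio and $J_T(f)/J_T(1)$ is the conditional mean of $f(X_T)$. The problem is to find ergodic diffusions for which (1.1.2) has a finite recursion.

The data of the construction are:

- a stable $n\times n$ matrix $F$, that is, one with all eigenvalues in the open left half-plane;
- a number $\sigma>0$ and an integer $d\ge1$;
- real $k\times k$ matrices $M_0,\dots,M_n$ and $N_1,\dots,N_m$.

They define an auxiliary system, driven by independent standard Wiener processes $B$ and $B'$:

$$d\bar q=F^T\bar q\,d\tau+\sigma\,dB,\qquad d\bar v=M_0\bar v\,d\tau+\sum_{i=1}^nM_i\bar v\,dB_i+\sum_{l=1}^mN_l\bar v\,dB'_l. \tag{1.1.3}$$

Let $\mathcal D$ be the generator of $\bar v$, and let $\mathcal M_i=(M_iv)\cdot\nabla_v$. The generator of (1.1.3) is

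$$\mathcal A=\frac{\sigma^2}2\Delta_q+(F^Tq)\cdot\nabla_q+\sigma\sum_i\partial_{q_i}\mathcal M_i+\mathcal D. \tag{1.1.4}$$

Both $\mathcal D$ and $\mathcal M_i$ preserve the finite-dimensional space $\mathcal P$ of homogeneous polynomials of degree $d$ in $v$.

Let $\Gamma\subset\mathbb R^k\setminus\{0\}$ be a connected open cone. Let $\Theta=\{v\in\Gamma:\varrho(v)=1\}$, where $\varrho$ is positive, analytic and homogeneous of degree one. We identify a function on $E$ with its extension to $\mathbb R^n\times\Gamma$ that is homogeneous of degree $d$ in $v$. Then $\mathcal A$ becomes an operator on $E$ with analytic coefficients and a zero-order term. Points of $E$ are written $x=(q,\theta)$. We write $dx$ for a fixed analytic volume and $\dagger$ for the formal adjoint with respect to it.

Three conditions are assumed.

*a.* There is a matrix $P\succ0$ with $FP+PF^T+\sigma^2P^2+gg^T\prec0$.

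*b.* A solution $\bar v$ started in $\Gamma$ stays in $\Gamma$. For every $v\in\Gamma$ the vectors $v,N_1v,\dots,N_mv$ span $\mathbb R^k$.

*c.* There are smooth positive functions $w_1,w_2$ on $\Theta$ for which $|v|^d/w_2$ and all $\mathcal M_iw_j/w_j$ are bounded, and

$$\mathcal Dw_j/w_j\to-\infty,\qquad w_2/w_1\to\infty\qquad\text{at infinity in }\Theta.$$

Condition *a* holds for every stable $F$ and every $g$ if $\sigma$ is small: solve $FP+PF^T=-gg^T-I$. Condition *b* makes $\mathcal A$ elliptic on $E$. Condition *c* is automatic if $\Theta$ is compact.

### 1.1.2. Signal model.

*The eigenfunction.* Put $\mathcal H=\mathcal A+\frac12(g\cdot q)^2$. Let $P_1=P$ and $P_2=(1+\delta)P$, with $\delta>0$ so small that $P_2$ also satisfies *a*. For $W_j=e^{q\cdot P_jq/2}w_j$ we have

$$\frac{\mathcal HW_j}{W_j}=\frac12q\cdot(FP_j+P_jF^T+\sigma^2P_j^2+gg^T)q+\frac{\sigma^2}2\operatorname{tr}P_j+\sigma\sum_i(P_jq)_i\frac{\mathcal M_iw_j}{w_j}+\frac{\mathcal Dw_j}{w_j}.$$

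Hence

$$\mathcal HW_j/W_j\to-\infty,\qquad W_2/W_1\to\infty\qquad\text{at infinity in }E. \tag{1.1.5}$$

Exhaust $E$ by increasing, connected, relatively compact smooth domains $E_r$. On $E_r$ the operator $\mathcal H$ has a positive Dirichlet eigenfunction $\psi_r$, and its eigenvalue $\lambda_r$ increases with $r$ [24]. Normalize so that $\max\psi_r/W_1=1$, and let the maximum be attained at $x_r$.

The function $W_1-\psi_r$ has an interior minimum equal to zero at $x_r$. Therefore

$$(\mathcal HW_1/W_1)(x_r)\ge\lambda_r\ge\lambda_1.$$

By (1.1.5), the $\lambda_r$ are bounded and the $x_r$ stay in a compact set. Interior elliptic estimates give a subsequence of $\psi_r$ converging locally in $C^2$. Its limit equals $W_1$ at a limit point of the $x_r$, so it is positive by the strong maximum principle. We obtain a number $\lambda$ and an analytic function $\psi$ with

$$\mathcal H\psi=\lambda\psi,\qquad0<\psi\le W_1. \tag{1.1.6}$$

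*The ergodic process.* The operator $\mathcal Gf=\psi^{-1}(\mathcal H-\lambda)(\psi f)$ has no zero-order term, so it generates an elliptic diffusion $Y$ on $E$. The function $V=W_2/\psi\ge W_2/W_1$ tends to infinity, and

$$\mathcal GV=(\mathcal HW_2/W_2-\lambda)V\le C-V.$$

By the Foster–Lyapunov criterion [25], such a diffusion does not explode and has a unique invariant probability. Moreover, $V$ is integrable under this probability, and the transition laws converge to it in total variation.

The invariant density $\pi$ solves $\mathcal G^\dagger\pi=0$, so it is positive and analytic. The transition semigroup $Q_\tau$ of $Y$ satisfies

$$Q_\tau h\to\int h\pi\,dx\quad\text{in }L^1(\pi)\qquad\text{for every }h\in L^1(\pi). \tag{1.1.7}$$

*The signal.* Take $Y$ stationary on the whole time axis, and define

$$X_t=Y_{-t},\qquad\varphi=\pi/\psi.$$

Then $X$ is a stationary mixing Markov process with continuous paths, and $\mathcal H^\dagger\varphi=\lambda\varphi$. The generator of $X$ is

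$$\mathcal Lf=\pi^{-1}\mathcal G^\dagger(\pi f)=\varphi^{-1}(\mathcal H^\dagger-\lambda)(\varphi f). \tag{1.1.8}$$

Indeed, for $f,f_1\in C_c^\infty(E)$ the backward equation gives

$$\int f\,(Q_tf_1-f_1)\,\pi\,dx=\int_0^t\!\!\int(\mathcal Lf)\,(Q_\tau f_1)\,\pi\,dx\,d\tau.$$

The semigroup of $X$ is the adjoint of $Q_t$ in $L^2(\pi)$, so $X$ solves the martingale problem for $\mathcal L$. Thus $X$ is a nondegenerate analytic diffusion whose generator has the same second-order part as $\mathcal A$.

*The initial laws.* For $U\in\mathbb R^n$ and $p\in\mathcal P$ put

$$Z(U,p)=\int_E\varphi\,e^{U\cdot q}p(\theta)\,dx.$$

The integral converges, because $e^{U\cdot q}|p|\le CW_2$ and $\int\varphi W_2\,dx=\int V\pi\,dx<\infty$. Call $p$ *admissible* if it is nonzero and nonnegative on $\Gamma$. For admissible $p$ define the probability density

$$\rho_{U,p}(q,\theta)=\frac{\varphi(q,\theta)\,e^{U\cdot q}\,p(\theta)}{Z(U,p)}. \tag{1.1.9}$$

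The diffusion started from $\rho_{U,p}$ is obtained by weighting the stationary law with $(\rho_{U,p}/\pi)(X_0)$.

### 1.1.3. Synthesis.

Let $X_0$ have density $\rho_{U_0,p_0}$. Consider the recursion

$$\begin{cases}dU_t=FU_t\,dt+g\,dz_t,\\[2pt] \dot y_t=\frac12\sigma^2|U_t|^2-\lambda,\qquad y_0=0,\\[2pt] \dot p_t=\big(\mathcal D+\sigma\sum_iU_{t,i}\mathcal M_i\big)p_t.\end{cases} \tag{1.1.10}$$

Its last line is an ordinary differential equation in $\mathcal P$. We evaluate (1.1.2) in three steps.

*Step 1: reversal of time.* The path $(X_{T-\tau})_{0\le\tau\le T}$ has the law of the stationary process $Y$. Write $\tilde q_\tau=q_{T-\tau}$. Since $s\,dz=q\cdot(dU-FU\,dt)$, we have

$$\int_0^Ts\,dz=U_T\cdot\tilde q_0-U_0\cdot\tilde q_T+\int_0^TU_{T-\tau}\cdot(d\tilde q_\tau-F^T\tilde q_\tau\,d\tau). \tag{1.1.11}$$

To justify this, recall that in (1.1.2) the process $X$ is independent of the Wiener path $z$. The sums $\sum q_{t_j}\cdot(U_{t_{j+1}}-U_{t_j})$ therefore converge in probability to $\int q\cdot dU$. Summation by parts turns them into the boundary terms plus the Itô sums for $\int U_{T-\tau}\cdot d\tilde q_\tau$. The same argument applies to a fixed Lipschitz path $z$.

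*Step 2: passage to the auxiliary system.* Start (1.1.3) at $x\in E$, and let $\bar Y=(\bar q,\bar v/\varrho(\bar v))$. By (1.1.6),

$$R_\tau=\frac{\psi(\bar q_\tau,\bar v_\tau)}{\psi(x)}\exp\int_0^\tau\Big(\frac12(g\cdot\bar q)^2-\lambda\Big)d\tau'$$

is a positive local martingale. The integrand of its stochastic logarithm is a continuous function of $\bar Y$. It is therefore bounded until the exit time $\tau_r$ of $\bar Y$ from $E_r$.

By Girsanov's theorem, the weight $R_{T\wedge\tau_r}$ makes the stopped process $\bar Y$ a $\mathcal G$-diffusion. Restrict to $\{\tau_r>T\}$ and let $r\to\infty$. Neither $Y$ nor $\bar Y$ explodes, so monotone convergence gives

$$\mathbf E_x\Phi(Y)=\mathbf E_x[R_T\Phi(\bar Y)] \tag{1.1.12}$$

for every nonnegative functional $\Phi$ of the path on $[0,T]$.

Substitute (1.1.11) and (1.1.12) in (1.1.2). The terminal value of $\psi$, the factor $e^{U_0\cdot\bar q_T}$ and the integral of $s^2$ all cancel. For $f\ge0$ there remains

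$$J_T(f)=\frac{e^{-\lambda T}}{Z(U_0,p_0)}\int_Ef\,\varphi\,e^{U_T\cdot q}\;\mathbf E_x\Big[p_0(\bar v_T)\exp\Big(\sigma\int_0^TU_{T-\tau}\cdot dB_\tau\Big)\Big]dx. \tag{1.1.13}$$

*Step 3: the inner mean.* The path $U$ is fixed in (1.1.13). By the Cameron–Martin formula, the inner mean equals

$$\exp\Big(\frac{\sigma^2}2\int_0^T|U_t|^2dt\Big)\,\mathbf E\,p_0(v^*_T),$$

where $v^*$ starts at $\theta$ and has generator $\mathcal D+\sigma\sum_iU_{T-\tau,i}\mathcal M_i$.

The process $v^*$ solves a linear equation with bounded coefficients, so it has all moments. By Itô's formula and (1.1.10), $p_{T-\tau}(v^*_\tau)$ is a martingale. Hence $\mathbf E\,p_0(v^*_T)=p_T(\theta)$.

It follows that $p_T\ge0$ on $\Gamma$. Also $p_T\ne0$, since a linear flow is invertible. We have proved that

$$J_T(f)=e^{y_T}\frac{Z(U_T,p_T)}{Z(U_0,p_0)}\int_Ef\,\rho_{U_T,p_T}\,dx. \tag{1.1.14}$$

### 1.1.4. Steady state.

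Now let $X$ be stationary and observed under $\eta_1$ since time $-\infty$. Let $\Pi$ be the conditional law of $X_0$ given the past observations, and put

$$U_0=\int_{-\infty}^0e^{-Ft}g\,dz_t.$$

This integral converges in $L^1$, because $F$ is stable and $\mathbf E|q_0|\le C\,\mathbf EV(X_0)<\infty$. We show that $\Pi$ has the form (1.1.9).

Fix an admissible $p^\circ$ and put $h=\rho_{0,p^\circ}/\pi$. Let $U^{(T)}=\int_{-T}^0e^{-Ft}g\,dz_t$. Take $\kappa\in C_c(\mathbb R^n)$, and take $f\in C_c(E)$ with $\int fp\,dx=0$ for all $p\in\mathcal P$. The function

$$\zeta(U,x)=\kappa(U)\,e^{-U\cdot q}f(x)/\varphi(x)$$

is bounded and continuous. Let $G$ be a bounded functional of the observation increments on $[-S,0]$. For $T>S$, formula (1.1.14) applied from time $-T$ gives

$$\mathbf E\big[h(X_{-T})\,G\,\zeta(U^{(T)},X_0)\big]=0. \tag{1.1.15}$$

The variables $h(X_{-T})$ are identically distributed, hence uniformly integrable. They tend to $1$ weakly in $L^1$. For bounded test variables depending on a finite time interval, this follows from (1.1.7) and the Markov property of $Y$. Uniform integrability extends it to all bounded variables. Since $U^{(T)}\to U_0$ in probability, (1.1.15) yields

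$$\mathbf E[G\,\zeta(U_0,X_0)]=0.$$

As $S$, $G$ and $\kappa$ are arbitrary, the measure $\tilde\Pi=e^{-U_0\cdot q}\varphi^{-1}\Pi$ satisfies $\int f\,d\tilde\Pi=0$ almost surely.

Choose a basis $e_j$ of $\mathcal P$, and functions $f_j\in C_c(E)$ with $\int f_ie_j\,dx=\delta_{ij}$. Apply the last conclusion to

$$f=b-\sum_jf_j\int b\,e_j\,dx,$$

where $b$ runs through a countable subset of $C_c(E)$ that determines measures. This gives $\tilde\Pi=p_0\,dx$ almost surely, with $p_0=\sum_je_j\int f_j\,d\tilde\Pi$. So $\Pi$ has density $\rho_{U_0,p_0}$ with an admissible $p_0$.

Conditionally on the past observations, the future state is the diffusion started from $\Pi$, and the future noise is independent of it. Hence (1.1.14) applies from time $0$ onward.

### 1.1.5. Summary.

**Theorem 1.** *Assume conditions a–c, and suppose that $\mathcal P$ contains an admissible polynomial. Then (1.1.8) defines an ergodic nondegenerate diffusion on $E$ with analytic coefficients, and the following statements hold.*

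*(i) If $X_0$ has density $\rho_{U_0,p_0}$, then the conditional density of $X_T$ is $\rho_{U_T,p_T}$, where $(U,y,p)$ solves (1.1.10). The log-likelihood ratio is*

$$\Lambda_T=y_T+\ln Z(U_T,p_T)-\ln Z(U_0,p_0). \tag{1.1.16}$$

*(ii) If $X$ is stationary and has been observed since time $-\infty$, the conditional density of $X_0$ is almost surely of the form $\rho_{U_0,p_0}$. Statement (i) then holds conditionally on the past observations.*

By the Neyman–Pearson lemma, comparing (1.1.16) with a threshold is optimal for every observation time and every false alarm probability.

**Corollary.** *Let $F$ be stable, let $g$ be arbitrary, and let $\sigma$ satisfy condition a. Let $\varepsilon>0$ and $k\ge2$, and let $M_0,\dots,M_n$ be arbitrary real $k\times k$ matrices. Put $A(U)=M_0+\sigma\sum_iU_iM_i$. Then the equations*

$$dU=FU\,dt+g\,dz,\qquad\dot K=A(U)^TK+KA(U)+\sum_{i=1}^nM_i^TKM_i+\varepsilon(\operatorname{tr}K)I,$$

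*with $K_0\succeq0$ and $K_0\ne0$, form the exact filter, in the sense of Theorem 1, of an ergodic nondegenerate diffusion on $\mathbb R^n\times S^{k-1}$.*

To see this, take $\Gamma=\mathbb R^k\setminus\{0\}$, $d=2$ and $p(v)=v^TKv$. Take the $N_l$ to be the $k^2$ matrix units multiplied by $\sqrt\varepsilon$. Condition *b* holds because linear stochastic flows are invertible, and $\Theta$ is compact.

### 1.1.6. Brief discussion.

Up to scaling and the constant $\lambda$, the first two lines of (1.1.10) are Yuryev's algorithm [19, (1.3.18), (1.3.21)] with constant coefficients. The third line is a second accumulator. Its matrices at different times need not commute.

Several signals built on the same $F$ and $g$ share one linear block. Since (1.1.16) is exact in each channel, adding the logarithms of the prior probabilities and choosing the largest output gives the minimum-error multialternative rule. The noise-only hypothesis enters with $\Lambda_T=0$.

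## 1.2. ANALYSIS.

### 1.2.1. Signals with two state variables and additive noise.

Take $n=1$, $k=2$, $g=\sigma=1$ and $F=-a$ with $a>1$. Condition *a* holds with $P=a$. Fix $\beta>0$. From now on $\theta$ is a scalar coordinate on $\Theta$, and $\partial=\partial_\theta$.

*The plane model.* Let $\Gamma$ be the positive quadrant, with $v=\varrho(e^\theta,e^{-\theta})$. Take any $d\ge1$ and

$$M_1=N_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad M_0=\begin{pmatrix}1&\beta\\\beta&1\end{pmatrix}.$$

In the auxiliary system, $d\theta=-\beta\sinh2\theta\,d\tau+dB+dB'$. This equation does not explode, which gives condition *b*. Direct calculation gives

$$\mathcal M_1=\partial,\qquad\mathcal D=\partial^2+\beta\mathcal K,\qquad\mathcal K=d\cosh2\theta-\sinh2\theta\,\partial.$$

Condition *c* holds with $w_j=\cosh((d+j)\theta)$. The space $\mathcal P$ has the basis $e^{j\theta}$, $j=-d,-d+2,\dots,d$, and

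$$\mathcal Ke^{j\theta}=\tfrac12(d-j)e^{(j+2)\theta}+\tfrac12(d+j)e^{(j-2)\theta}. \tag{1.2.1}$$

For $d=1$ and $p\propto\cosh(\theta+c)$, we obtain the filter displayed in the Introduction.

*The cylinder model.* Let $\Gamma=\mathbb R^2\setminus\{0\}$, with $v=\varrho(\cos\theta,\sin\theta)$. Take $d=2$ and

$$M_1=N_1=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad M_0=\begin{pmatrix}\beta-1&0\\0&-\beta-1\end{pmatrix}.$$

Conditions *b* and *c* are immediate. Again $\mathcal M_1=\partial$ and $\mathcal D=\partial^2+\beta\mathcal K$, now with $\mathcal K=2\cos2\theta-\sin2\theta\,\partial$. Thus

$$\mathcal D1=2\beta\cos2\theta,\qquad\mathcal D\cos2\theta=2\beta-4\cos2\theta,\qquad\mathcal D\sin2\theta=-4\sin2\theta. \tag{1.2.2}$$

For $p=b_0+b_1\cos2\theta+b_2\sin2\theta$, the last line of (1.1.10) reads

$$\dot b_0=2\beta b_1,\qquad\dot b_1=2\beta b_0-4b_1+2Ub_2,\qquad\dot b_2=-4b_2-2Ub_1.$$

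Here the output of the linear filter acts as an angular velocity.

In both models

$$\mathcal A=\mathcal A_0+\beta\mathcal K,\qquad\mathcal A_0=\tfrac12\partial_q^2+\partial_q\partial+\partial^2-aq\,\partial_q.$$

By (1.1.8), the state obeys

$$dX=\left[\begin{pmatrix}aq\\\beta\sinh2\theta\end{pmatrix}+\Sigma\nabla\ln\varphi(X)\right]dt+\Sigma^{1/2}dW,\qquad\Sigma=\begin{pmatrix}1&1\\1&2\end{pmatrix}, \tag{1.2.3}$$

where $W$ is a standard planar Wiener process, and $\sin$ replaces $\sinh$ on the cylinder. In the coordinates $(q,\theta-q)$ the diffusion matrix is the identity.

### 1.2.2. Non-Gaussian character of the signals.

For a piecewise continuous input $u$, apply (1.1.14) to $z_t=\int_0^tu$. This gives

$$L_T(u):=\mathbf E\exp\int_0^T\Big(su-\frac12s^2\Big)dt=e^{y_T}\frac{Z(U_T,p_T)}{Z(U_0,p_0)}. \tag{1.2.4}$$

Suppose that $s$ is Gaussian for some initial law (1.1.9). Then $\ln L_T(u)$ has degree at most two along every affine line of inputs. The same is true of $y_T$, and hence of $\ln Z(U_T,p_T)$.

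Any continuous, piecewise smooth path $U$ is produced by the input $u=\dot U+aU$. Choose the path in three parts.

1. Bring $U$ to zero and keep it there until the current polynomial $p$ is not a single exponential (plane), or is not constant (cylinder). This is possible by (1.2.1) and (1.2.2).
2. Let $U$ be $\alpha$ times a nonnegative pulse of area one and width $\epsilon$.
3. Keep $U$ at zero for a time $t\ge0$.

As $\epsilon\to0$, the action of the pulse on $\mathcal P$ tends to the shift $S_\alpha p=p(\cdot+\alpha)$. A pointwise limit of polynomials of degree at most two is again such a polynomial. Therefore

$$\alpha\mapsto\ln Z(0,e^{t\mathcal D}S_\alpha p) \tag{1.2.5}$$

has degree at most two.

On the plane, take $t=0$. Then (1.2.5) is the logarithm of an exponential sum with at least two terms. It has different finite slopes at $+\infty$ and $-\infty$, which is a contradiction.

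On the cylinder, (1.2.5) is periodic and so must be constant. The differences $S_\alpha p-p$ span $\cos2\theta$ and $\sin2\theta$. Hence $Z(0,e^{t\mathcal D}\cos2\theta)=0$ for all $t\ge0$. Differentiating at $t=0$ gives $2\beta Z(0,1)=0$, again a contradiction.

The stationary signal is not Gaussian either. Otherwise its conditional law given the past observations would be Gaussian. By Theorem 1(ii), that law is one of those just excluded.

### 1.2.3. Estimation algebra.

The estimation algebra is the Lie algebra generated by $\mathcal L^\dagger-\frac12q^2$ and multiplication by $q$. By (1.1.8),

$$\varphi^{-1}\big(\mathcal L^\dagger-\tfrac12q^2\big)\varphi=\mathcal A-\lambda.$$

So it is isomorphic to the algebra $\mathcal E$ generated by $\mathcal A-\lambda$ and $q$.

The algebra $\mathcal E$ contains $D=[\mathcal A,q]+aq=\partial_q+\partial$. It also contains $[D,[D,\mathcal A]]=\pm4\beta\mathcal K$, with the plus sign on the plane. Thus it contains $\mathcal K$ and $\mathcal A_0-\lambda$.

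On functions of $\theta$ alone, $\mathcal A_0$ acts as $\partial^2$. On these functions the $r$-fold commutator of $\mathcal A_0$ with $\mathcal K$ has order exactly $r+1$. Its leading coefficient is $-2^r$ times the $r$-th derivative of $\sinh2\theta$ or $\sin2\theta$. Hence $\mathcal E$ is infinite-dimensional.

### 1.2.4. Dimension of the filter on the plane.

The density (1.1.9) depends only on $U$ and on the class $[p]$ of $p$ in the projective space of $\mathcal P$. Different pairs $(U,[p])$ give different densities. We show that the filter state does not stay in a subset of lower dimension.

Under $\eta_0$, the pair $(U,[p])$ is a diffusion with noise field $\partial_U$ and drift field

$$\mathfrak f=-aU\partial_U+(\mathcal D+U\partial).$$

Here an operator on $\mathcal P$ stands for the vector field it induces on the projective space. Consider the module over smooth functions generated by $\partial_U$ and its iterated brackets with $\partial_U$ and $\mathfrak f$. Let $\mathfrak n$ be the Lie algebra of operators on $\mathcal P$ whose fields lie in this module.

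From $[\partial_U,\mathfrak f]=-a\partial_U+\partial$ we get $\partial\in\mathfrak n$. For $N\in\mathfrak n$, the bracket with $\mathfrak f$ is, up to sign, $[\mathcal D,N]+U[\partial,N]$. So $[\mathcal D,N]\in\mathfrak n$.

The commutators $[\partial,\mathcal D]$ and $[\partial,[\partial,\mathcal D]]$ separate the raising and lowering parts of (1.2.1), so both parts lie in $\mathfrak n$. Consequently $\mathfrak n$ is invariant under commutation with $\partial^2=\mathcal D-\beta\mathcal K$.

This commutation multiplies the matrix unit $e^{j\theta}\mapsto e^{(j\pm2)\theta}$ by $4\pm4j$. For a fixed sign these numbers are distinct. Hence every such matrix unit lies in $\mathfrak n$, and $\mathfrak n\supset\mathfrak{sl}(\mathcal P)$.

The brackets therefore span the tangent space at every point. By Hörmander's theorem [26], $(U_T,[p_T])$ has an absolutely continuous law on its $(d+1)$-dimensional manifold for every $T>0$. The same holds under $\eta_1$, since the two observation laws are equivalent.

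### 1.2.5. Summary.

**Theorem 2.** *Let $a>1$ and $\beta>0$. For every $d\ge1$, the plane model is an ergodic diffusion on $\mathbb R^2$ with analytic drift, constant nondegenerate diffusion matrix and linear observation. It has the following properties.*

*(i) In the steady state, and for the initial laws (1.1.9), it has an exact filter of dimension $d+1$. For $T>0$ the filter state has a density in that dimension.*

*(ii) The signal $s$ is not Gaussian, either under these initial laws or under the stationary law.*

*(iii) Its estimation algebra is infinite-dimensional.*

*The cylinder model is an ergodic diffusion of the same kind on $\mathbb R\times S^1$. It has an exact filter with three coordinates in the same sense, and it satisfies (ii) and (iii).*

By (iii), these models lie outside the classifications of finite-dimensional estimation algebras, including the planar one [13].

# 2. COMPARISON WITH COMBINATIONS OF LINEAR AND FINITE-STATE FILTERS.

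In the plane model, the matrix of the last equation in (1.1.10) has nonnegative off-diagonal entries. That recursion has the form of a Wonham filter [3] placed after a linear filter, although the state is a diffusion. We now show that the cylinder model has no such form. Arguments with invariant polyhedral cones go back to the realization theory of functions of finite Markov chains [27,28].

## 2.1. PROBLEM FORMULATION.

Consider detectors that process an input $u$ according to

$$\dot U'=F'U'+g'u,\quad U'(0)=0;\qquad\dot\omega=A(U',u)\,\omega;\qquad L'_T(u)=\ell(U'_T)\cdot\omega_T. \tag{2.1.1}$$

The vectors $U'$ and $\omega$ have arbitrary finite dimensions, and $F'$ is stable. The matrix $A(U',u)$ is any continuous function with nonnegative off-diagonal entries. The vectors $\omega_0$ and $\ell(U')$ are nonnegative.

With scalar $\omega$, this form includes every stable linear filter followed by a continuous memoryless nonlinearity and an integrator. In particular it includes the steady-state Kalman detector. It also includes the Wonham detector, used alone, in parallel with such a filter, or after it.

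Take the cylinder model with $U_0=0$ and any admissible $p_0$. Its likelihood ratio, given by (1.1.16), is continuous in the path $z$ and takes the value (1.2.4) on $z=\int u$. The question is whether some detector (2.1.1) satisfies

$$L'_T(u)=L_T(u)\quad\text{for all }T\ge0\text{ and all piecewise continuous }u. \tag{2.1.2}$$

## 2.2. ANALYSIS.

Suppose that (2.1.2) holds. Call an input on a finite interval a *loop* if it takes $(U,U')$ from zero to zero. The empty input is a loop, and a concatenation of loops is a loop.

A loop $\gamma$ acts on $\mathcal P$ by the linear map $T_\gamma:p_0\mapsto e^{y_T}p_T$. It acts on $\omega$ by a matrix $T'_\gamma$ with nonnegative entries. Put $l(p)=Z(0,p)/Z(0,p_0)$, and define

$$\mathcal C=\big\{p\in\mathcal P:\ \text{there is }\omega\ge0\text{ with }l(T_\gamma p)=\ell(0)\cdot T'_\gamma\omega\text{ for all loops }\gamma\big\}.$$

The equalities define a linear subspace of pairs $(p,\omega)$. So $\mathcal C$ is a projection of a polyhedral cone, and is itself a closed polyhedral cone. It has three further properties:

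- it contains $p_0$, by (2.1.2);
- it is invariant under every $T_\gamma$, by concatenation of loops;
- $l\ge0$ on it, by the empty loop.

The zero input is a loop, so $\mathcal C$ is invariant under $e^{t\mathcal D}$ for $t\ge0$.

The cone is also invariant under all shifts $S_\alpha$. Let $\chi$ be the characteristic polynomial of $\operatorname{diag}(-a,F')$. Stability gives $\chi(0)\ne0$. Take $u=\chi(d/dt)\xi$, where $\xi$ is smooth and supported in $(0,\epsilon)$. Then $(U,U')$ is a linear combination of $\xi$ and its derivatives, so $u$ is a loop. Moreover

$$\int U\,dt=\frac1a\int u\,dt=\frac{\chi(0)}a\int\xi\,dt,$$

and this can be given any value $\alpha$.

Write $p_t=S_{\alpha(t)}\tilde p_t$ with $\alpha(t)=\int_0^tU$. The matrix of the equation for $\tilde p$ is $S_{-\alpha(t)}\mathcal DS_{\alpha(t)}$. It is bounded independently of the input, because the shifts form a compact group on $\mathcal P$. Hence $e^{-y_\epsilon}T_\gamma=S_\alpha+O(\epsilon)$. Since $\mathcal C$ is a closed cone, $S_\alpha\mathcal C\subset\mathcal C$.

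The only proper nonzero shift-invariant subspaces of $\mathcal P$ are the constants and $\operatorname{span}\{\cos2\theta,\sin2\theta\}$. By (1.2.2), neither is invariant under $\mathcal D$. The subspace $\mathcal C\cap(-\mathcal C)$ is invariant under both the shifts and $\mathcal D$. It is not all of $\mathcal P$, because $l(1)>0$. Therefore it is zero.

Thus $\mathcal C$ is generated by finitely many extreme rays. The connected group of shifts permutes these rays, so it fixes each of them. A ray fixed by all shifts consists of constants. Hence the span of $\mathcal C$ is the space of constants. This contradicts its invariance under $\mathcal D$.

## 2.3. SUMMARY.

**Theorem 3.** *Take the cylinder model with $U_0=0$ and any admissible $p_0$. No detector of the form (2.1.1), of any finite dimension, reproduces its likelihood ratio for all observation times and all piecewise continuous inputs.*

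## CONCLUSION.

Ergodic nondegenerate diffusions with non-Gaussian signals can have exact finite-dimensional detectors and filters, in the steady state and for the initial laws (1.1.9). This happens already with two state variables, additive noise and linear observation, and it does not require a finite-dimensional estimation algebra. The detector is a filter–squarer with one additional linear equation. The recursion is explicit apart from the constant $\lambda$. This constant and the functions $\varphi$ and $Z$ come from an eigenvalue problem that does not involve the observations.

## REFERENCES.

1. T. Kailath, A general likelihood-ratio formula for random signals in Gaussian noise. *IEEE Trans. Inform. Theory* 15 (1969).
2. R. E. Kalman, R. S. Bucy, New results in linear filtering and prediction theory. *J. Basic Eng.* 83 (1961).
3. W. M. Wonham, Some applications of stochastic differential equations to optimal nonlinear filtering. *SIAM J. Control* 2 (1965).
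4. V. E. Beneš, Exact finite-dimensional filters for certain diffusions with nonlinear drift. *Stochastics* 5 (1981).
5. F. E. Daum, Exact finite-dimensional nonlinear filters. *IEEE Trans. Automat. Control* 31 (1986).
6. F. Campillo, M. Corso, A guided tour of the equations of nonlinear filtering for diffusion processes. arXiv:2606.09272.
7. R. W. Brockett, J. M. C. Clark, The geometry of the conditional density equation. In *Analysis and Optimization of Stochastic Systems*, Academic Press, 1980.
8. S. K. Mitter, On the analogy between mathematical problems of nonlinear filtering and quantum physics. *Ricerche Automat.* 10 (1979).
9. M. Hazewinkel, S. I. Marcus, H. J. Sussmann, Nonexistence of finite-dimensional filters for conditional statistics of the cubic sensor problem. *Systems Control Lett.* 3 (1983).
10. M. Chaleyat-Maurel, D. Michel, Des résultats de non existence de filtre de dimension finie. *Stochastics* 13 (1984).
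11. J. Kang, A. Salmon, S. S.-T. Yau, Nonexistence of finite-dimensional estimation algebras on closed smooth manifolds. arXiv:2410.08689.
12. S. S.-T. Yau, Complete classification of finite-dimensional estimation algebras of maximal rank. *Int. J. Control* 76 (2003).
13. X. Wu, S. S.-T. Yau, Classification of estimation algebras with state dimension 2. *SIAM J. Control Optim.* 45 (2006).
14. X. Jiao, S. S.-T. Yau, New classes of finite dimensional filters with nonmaximal rank estimation algebra on state dimension $n$ and linear rank $n-2$. *SIAM J. Control Optim.* 58 (2020).
15. Finite-dimensional estimation algebras of nonmaximal rank: structure and realizations of non-Yau type. arXiv:2612.24645.
16. S. I. Marcus, A. S. Willsky, Algebraic structure and finite dimensional nonlinear estimation. *SIAM J. Math. Anal.* 9 (1978).
17. D. Brigo, A finite dimensional filter with exponential conditional density. arXiv:0901.1952.
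18. O. Papaspiliopoulos, M. Ruggiero, Optimal filtering and the dual process. *Bernoulli* 20 (2014).
19. A. N. Yuryev, Recurrent algorithms for detection of stochastic signals in the state space. arXiv, February 2014.
20. L. Arnold, A formula connecting sample and moment stability of linear stochastic systems. *SIAM J. Appl. Math.* 44 (1984).
21. M. Razavy, An exactly soluble Schrödinger equation with a bistable potential. *Amer. J. Phys.* 48 (1980).
22. A. V. Turbiner, Quasi-exactly-solvable problems and $sl(2)$ algebra. *Comm. Math. Phys.* 118 (1988).
23. G. Kallianpur, C. Striebel, Estimation of stochastic systems: arbitrary system process with additive white noise observation errors. *Ann. Math. Statist.* 39 (1968).
24. R. G. Pinsky, *Positive Harmonic Functions and Diffusion*. Cambridge University Press, 1995.
25. S. P. Meyn, R. L. Tweedie, Stability of Markovian processes III: Foster–Lyapunov criteria for continuous-time processes. *Adv. Appl. Probab.* 25 (1993).
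26. L. Hörmander, Hypoelliptic second order differential equations. *Acta Math.* 119 (1967).
27. S. W. Dharmadhikari, Sufficient conditions for a stationary process to be a function of a finite Markov chain. *Ann. Math. Statist.* 34 (1963).
28. A. Heller, On stochastic processes derived from Markov chains. *Ann. Math. Statist.* 36 (1965).
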